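# LOCAL FIT AND LASTING DISAGREEMENT:

Claude

*Autonomous unpublished manuscript*

## Global convergence of beliefs when agents remember only marginals

**Abstract**

An agent learns about a multidimensional state but remembers only her marginal beliefs. Loh and Phelan gave a sufficient condition for a false state to attract priors that are already close to it. We determine what happens from every full-support prior. Under three regularity conditions, beliefs converge almost surely and exponentially fast to certainty. The possible limits are exactly the states that fit the data better, in Kullback–Leibler divergence, than every state differing from them in one coordinate. Learning is therefore consistent if and only if the truth is the only such state. The conditions hold generically when signals take at least three values, and none can be dropped. In the multi-armed bandit model with many arms, most true states have exponentially many false attractors. With two arms, there is an open set of parameters and priors for which the agent is wrong with probability one.

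**Keywords:** Marginal beliefs, global convergence, mislearning, disagreement, bounded rationality.

**JEL classification:** D80, D83, D84.

## 1 Introduction

Long exposure to the same evidence does not always bring people closer together. Loh and Phelan (2017, 2019), henceforth LP, trace this to a limit on memory. Their agent holds an opinion about each dimension of the world, but forgets how those opinions are correlated. Before each observation she rebuilds a joint belief from her marginals. She then applies Bayes' rule and again keeps only the marginals.

The leading example is a bandit with $d$ arms of unknown quality, where only the total number of successes is reported. A middling total suggests that some arms are good and others bad, without saying which. This is information about correlation, and the agent discards it.

LP prove two general results.[^1] Their Proposition 1 shows that the truth is learned if it is extreme in a likelihood ratio order and signals are monotone. Their Proposition 2, the main result on disagreement, shows that a state attracts nearby priors if, in each coordinate, it fits better than every mixture of its alternatives. Both conditions are only sufficient. Outside the monotone case and parts of a $2\times2$ example, they leave open whether beliefs converge at all.

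We give a global answer. Call a state a *local best fit* if changing any one of its coordinates strictly increases its Kullback–Leibler divergence from the truth. We show that (i) the local best fits are exactly the attracting states, and (ii) in a regular model, beliefs converge to one of them almost surely from every full-support prior. The second statement is our main result. It holds in any dimension, allows unbounded likelihood ratios, and gives a necessary and sufficient condition for consistency. For the bandit we also show that (iii) false attractors are the rule when $d$ is large, and (iv) mislearning with probability one does not require observationally equivalent states.

The obstacle to (ii) is that updates do not shrink over time, and the fit of the agent's belief need not improve from one period to the next. We use two observations in place of a Lyapunov function. First, the marginals are a martingale under the agent's own forecasts, so near-certainty is always within reach. Second, near a state that is not a local best fit, suitable strings of signals promote one better neighbor while holding back the others. Beliefs can thus descend the divergence one coordinate at a time, with probability bounded away from zero.

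After reviewing earlier work, we state the model and results in Section 2. Section 3 examines the assumptions and some implications, and Section 4 concludes. Proofs are in the Appendix.

[^1]: Statement numbers and comparisons refer to the version of July 2017.

### Related Literature

The updating rule is known in machine learning as assumed density filtering with a product approximation (Boyen and Koller, 1998; Minka, 2001). Berk (1966) shows that a full Bayesian concentrates on the global minimizers of divergence. Our main result is a counterpart in which local minimizers take their place.

Testing local stability by the expected change in log odds is a standard method, used by Smith and Sørensen (2000), Bohren and Hauser (2021), and LP themselves. The sufficiency half of our Proposition 1 applies that method. The confounded beliefs excluded by our condition B3 are analogous to those of Smith and Sørensen.

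Bohren and Hauser (2021) and Frick, Iijima and Ishii (2023) give global convergence criteria for misspecified learning. Benaïm and Schreiber (2019) study related questions for population models. From this literature we take the plan of combining local attraction, accessibility and a zero–one law. Our contribution is to prove uniform accessibility for marginal updating, with no ordering of the states and no limit on the number of attractors.

Local best fits are the strict equilibria of a common-payoff game played by the coordinates. D'Andrea, Gensbittel and Renault (2024) prove almost sure convergence to strict equilibria for a different constant-step process, exponential weights, in strong coordination games. Finally, our count of attractors borrows the idea that sums of Bernoulli variables are nearly determined by a few power sums of their parameters (Daskalakis and Papadimitriou, 2015).

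## 2 Main Model

### 2.1 Setup

The state lies in a finite set $\Theta=\prod_{i=1}^d\Theta_i$, with $|\Theta_i|\ge2$. In state $\theta$, signals have a strictly positive density $f_\theta$ on a $\sigma$-finite measure space $(Y,\mu)$. For $\pi\in\Delta(\Theta)$, write $f_\pi=\sum_\theta\pi(\theta)f_\theta$.

The true state is $\theta_0$. The signals $y_1,y_2,\dots$ are independent draws from $f_{\theta_0}$, and $\Pr$ and $\mathbb E$ refer to this law. We assume that
$$D(\theta)=\int f_{\theta_0}\log\frac{f_{\theta_0}}{f_\theta}\,d\mu<\infty\qquad\text{for all }\theta .$$
This is weaker than the bounded likelihood ratios in LP's Proposition 2, and it admits Gaussian signals.

A belief is a list of marginals $W=(W^1,\dots,W^d)$. The agent forms a joint distribution $\Psi(W)$ having these marginals. The rule $\Psi$ is measurable and satisfies, for some constant $A$,
$$\Psi(W)(\theta)\le A\prod_iW^i(\theta_i).\tag{1}$$
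LP also impose a lower bound of the same form, with a positive constant. The *independence copula* is the rule $\Psi(W)=\bigotimes_iW^i$. With $\pi_n=\Psi(W_n)$, beliefs evolve by
$$W^i_{n+1}(s)=\frac{\sum_{\theta:\theta_i=s}\pi_n(\theta)f_\theta(y_{n+1})}{f_{\pi_n}(y_{n+1})}.\tag{2}$$
Throughout, priors have full support in each coordinate. All later beliefs then do too.

We measure the distance from certainty in a state $t$ by
$$\rho_t(W)=\sum_i\bigl(1-W^i(t_i)\bigr),$$
and write $W\to t$ when $\rho_t(W)\to0$. As in LP, $t$ is *locally attracting* if $\Pr(W_n\to t)$ tends to one as $W_0\to t$.

Let $G_i(t)$ be the set of states that differ from $t$ in coordinate $i$ only. The *neighbors* of $t$ are the members of $G(t)=\bigcup_iG_i(t)$. The set of *local best fits* is
$$\Theta^*=\{t\in\Theta: D(t)<D(u)\text{ for all }u\in G(t)\}.$$

### 2.2 Results on Convergence

#### Local Attraction

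**Proposition 1.** *Suppose that $f_u\ne f_t$ for every $u\in G(t)$. The following are equivalent:*

*(a) $t\in\Theta^*$;*

*(b) $t$ is locally attracting;*

*(c) $\Pr(W_n\to t)>0$ for some prior.*

*Almost surely on the event $\{W_n\to t\}$,*
$$\frac1n\log W_n^i(s)\to D(t)-D(s,t_{-i})\qquad\text{for all }i\text{ and }s\in\Theta_i.\tag{3}$$

LP require $t$ to beat the whole convex hull of $\{f_u:u\in G_i(t)\}$ for each $i$. This agrees with (a) when coordinates are binary, but is otherwise stronger. In the bandit, $f_\theta$ is affine in each arm's success probability. Their condition therefore fails whenever some arm has an intermediate quality under $t$, even if $t$ is the truth.

#### Global Convergence

Call $\pi\in\Delta(\Theta)$ *confounded* if it is not a point mass and, when $\theta\sim\pi$ and $y\sim f_\theta$, the signal is independent of each single coordinate $\theta_i$. At such a distribution, signals do not move the marginals. A model is *regular* if the following conditions hold.

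- **B1** (Identification): Distinct states have distinct signal distributions.
- **B2** (No ties): $D(u)\neq D(t)$ whenever $u$ and $t$ are neighbors.
- **B3** (No confounding): The closure of the range of $\Psi$ contains no confounded distribution.

**Proposition 2 (Global convergence).** *In a regular model, from every prior, $W_n$ converges almost surely to a random state in $\Theta^*$, at the exponential rates (3). Each $t\in\Theta^*$ with $\rho_t(W_0)<1$ is the limit with positive probability.*

Cycles and permanent uncertainty are thus impossible. Note also that the region $\rho_t<1$ does not depend on the signal structure. Since B1 places $\theta_0$ in $\Theta^*$, we obtain an exact test for consistency.

**Corollary 1 (Consistency and disagreement).** *Consider a regular model and agents who see the same signals.*

1. *If $\Theta^*=\{\theta_0\}$, every agent learns the truth almost surely.*
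2. *Otherwise, for every $\varepsilon>0$ there is an open set of pairs of priors from which two agents become certain of different states with probability above $1-\varepsilon$. There are also arbitrarily close priors from which this happens with positive probability.*

For regular models, part 1 contains LP's consistency result. Let $\theta'$ be obtained from $\theta$ by correcting one coordinate. Their assumptions make $f_{\theta_0}/f_{\theta'}$ nondecreasing and make $f_{\theta'}$ stochastically dominate $f_\theta$. Since $\log z\ge1-1/z$,
$$D(\theta)-D(\theta')\ge\int\frac{f_{\theta_0}}{f_{\theta'}}\,(f_{\theta'}-f_\theta)\,d\mu\ge0 .$$
Hence no false state is a local best fit.

#### When Models Are Regular

B1 and B3 hold for every $\Psi$ if the densities are linearly independent, as are Gaussian densities with distinct means and a common variance. Far coarser signals also suffice.

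In the *bandit model*, $y=X_1+\dots+X_d$. The $X_i$ are independent Bernoulli variables with means $p_i(\theta_i)\in(0,1)$, and each map $p_i$ is injective.

**Proposition 3.**

1. *Let $Y$ be finite with $|Y|\ge3$, and let $\Psi$ be the independence copula. The model is regular for all $(f_\theta)_{\theta\in\Theta}$ outside a closed set of Lebesgue measure zero.*
2. *In the bandit model, B3 holds for every $\Psi$ that satisfies LP's two-sided version of (1). B1 and B2 hold outside a closed null set of success probabilities.*

Three signal values are enough however large $d$ is. Section 3 shows that two are not.

### 2.3 Many Arms

In a large bandit, the test in Corollary 1 fails for nearly all true states. The next result needs neither regularity nor symmetry among the arms.

**Proposition 4.** *For every $\varepsilon>0$ there is $d_0$ with the following property. Take any bandit model with $d\ge d_0$ arms such that $p_i(s)\in[\varepsilon,1-\varepsilon]$ and $|p_i(s)-p_i(s')|\ge\varepsilon$ for $s\ne s'$. Put $N_d=\exp(60\log^2d)$.*

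1. *At most $N_d$ states, when true, are learned almost surely from every prior.*
2. *For all but a fraction $1/d$ of true states, at least $|\Theta|/(dN_d)$ states are locally attracting.*

Because $|\Theta|\ge2^d$, the number of attractors in part 2 is $|\Theta|^{1-o(1)}$.

### 2.4 The 2×2 Model

Now take two arms with $\Theta_i=\{0,1\}$ and the independence copula. The success probabilities are $p_L<p_H$ for the first arm and $q_L<q_H$ for the second. Write $P=W^1(1)$ and $Q=W^2(1)$, and let the truth be $(0,1)$.

The states $(0,0)$ and $(1,1)$ are neighbors of the truth, so they are never limits. The state $(1,0)$ is attracting exactly when
$$D(1,0)<\min\{D(0,0),D(1,1)\},\tag{4}$$
which is the first condition of LP's Lemma 3. Since $\rho_{(1,0)}=1-P+Q$, Proposition 2 gives the following.

**Corollary 2.** *Assume B1 and B2. If (4) fails, every agent learns the truth almost surely. If (4) holds, beliefs converge almost surely to $(0,1)$ or $(1,0)$, and the false limit has positive probability whenever $P_0>Q_0$.*

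LP obtain positive probability from all such priors under a further restriction, their (13). They obtain mislearning with probability one only for identical arms, where $f_{10}=f_{01}$ and even a full Bayesian cannot learn. That conclusion also holds on an open set of identified models.

**Proposition 5 (Certain mislearning).** *Suppose that for some $\alpha\in(0,1)$,*
$$f_{10}(y)>f_{01}(y)^{\alpha}\max\{f_{00}(y),f_{11}(y)\}^{1-\alpha},\qquad y=0,1,2.\tag{5}$$
*Then the model is regular, and from every prior sufficiently close to $(1,0)$, beliefs converge to $(1,0)$ with probability one. Condition (5) holds in a neighborhood of $(p_L,p_H,q_L,q_H)=(0.1,0.8,0.2,0.9)$.*

For these priors, no sequence of signals can make the agent rank the arms correctly.

## 3 Discussion and Implications

### 3.1 The Role of Regularity

**Proposition 6.** *For each of B1, B2 and B3, there is a model with the independence copula that satisfies the other two conditions but violates the convergence conclusion of Proposition 2. For B3 there is an open set of such models with $d=2$ and binary signals.*

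In the last family the agent can converge to a belief that is uncertain in both coordinates, although the signal distribution identifies the state.

### 3.2 Reconstruction Rules and Patience

The set $\Theta^*$ does not depend on $\Psi$. No reconstruction rule satisfying (1) can therefore remove a false attractor.

LP suggest that agents who process $m$ signals at a time are less prone to inconsistency. Batching preserves B1–B3 and multiplies $D$ by $m$. It may change the probabilities of the various limits, but for every fixed $m$ the set of attractors is the same.

## 4 Conclusion

In a regular model, an agent who remembers only marginals becomes certain of a state that no single revision can improve. Whether such agents can disagree forever is decided by finitely many comparisons of divergences. We have not computed the probability of each limit from a given prior. In particular, Proposition 4 counts false attractors but does not say how often an agent with a uniform prior reaches one.

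# Appendix

## A Proofs

Let $\mathcal F_n=\sigma(y_1,\dots,y_n)$ and
$$L(y)=\max_{\theta,\theta'}\log\frac{f_\theta(y)}{f_{\theta'}(y)}.$$
Finiteness of $D$ gives $\mathbb EL<\infty$.

Given a state $t$ and a neighbor $u=(s,t_{-i})$, define
$$x^u=\log\frac{W^i(s)}{W^i(t_i)},\qquad \ell_u=\log\frac{f_u}{f_t},\qquad\lambda_u=\mathbb E\ell_u=D(t)-D(u).$$
Then $W\to t$ if and only if every $x^u\to-\infty$. For $r>0$ put
$$\delta_r=\min\{1,A|\Theta|e^{-r}\},\qquad \eta_r(y)=2\log\bigl(1-\delta_r+\delta_re^{L(y)}\bigr).$$
We have $0\le\eta_r\le2L$ and $\eta_r\downarrow0$ as $r\to\infty$. Hence $\mathbb E\eta_r\to0$.

**Lemma 1.** *Let $u\in G_i(t)$, and let $\Delta x^u$ be the change in $x^u$ after the signal $y$. Then $|\Delta x^u|\le L(y)$. If $x^v\le-r$ for all $v\in G(t)\setminus G_i(t)$, then*
$$|\Delta x^u-\ell_u(y)|\le\eta_r(y).\tag{6}$$

*Proof.* Write $u=(s,t_{-i})$, and let $\pi^{s'}$ be $\Psi(W)$ conditioned on $\theta_i=s'$. By (2), $\Delta x^u=\log(f_{\pi^s}/f_{\pi^{t_i}})$, which gives the first bound.

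By (1) and the hypothesis, for every $s'\in\Theta_i$,
$$\pi^{s'}(\theta_{-i}\ne t_{-i})\le A\sum_{j\ne i}\bigl(1-W^j(t_j)\bigr)\le A|\Theta|e^{-r}.$$
So $f_{\pi^{s'}}/f_{(s',t_{-i})}$ lies between $1-\delta_r+\delta_re^{-L}$ and $1-\delta_r+\delta_re^{L}$. The product of these endpoints is at least one. The logarithm of the ratio is therefore at most $\eta_r/2$ in absolute value. Apply this with $s'=s$ and $s'=t_i$. ∎

It will matter that (6) places no restriction on the marginal $W^i$ itself.

### Proof of Proposition 1

*(a) implies (b).* Choose $r$ with $\mathbb E(\ell_u+\eta_r)<0$ for all $u\in G(t)$. By the strong law, the walks $\sum_{k\le n}(\ell_u+\eta_r)(y_k)$ tend to $-\infty$. Their supremum $\Sigma$ over $u$ and $n\ge0$ is thus finite almost surely.

On the event $\{\max_ux_0^u+\Sigma\le-r\}$, induction with (6) gives
$$x_n^u\le x_0^u+\sum_{k\le n}(\ell_u+\eta_r)(y_k)\le-r$$
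for all $u$ and $n$, so $W_n\to t$. The probability of this event tends to one as $W_0\to t$.

That (b) implies (c) is immediate.

*The rates.* On $\{W_n\to t\}$, for each integer $r$, the bound (6) holds in all sufficiently late periods. By the strong law, every limit point of $x_n^u/n$ is within $\mathbb E\eta_r$ of $\lambda_u$. Letting $r\to\infty$ gives (3).

*(c) implies (a).* For $u=(s,t_{-i})$ write $w_n^u=W_n^i(s)$, and let $\rho_n=\rho_t(W_n)=\sum_uw_n^u$. We first show that
$$\sum_n\rho_n<\infty\quad\text{almost surely on }\{W_n\to t\}.\tag{7}$$
If $\lambda_u<0$, then $w^u_n$ is summable by (3).

Suppose instead that $\lambda_u\ge0$. Since $f_u\ne f_t$, the variable $\ell_u$ is not constant, and Jensen's inequality gives $\mathbb Ee^{\ell_u}>1$. By monotone convergence there are $r$ and $\kappa>0$ with
$$\mathbb E\min\{e^{\ell_u-\eta_r},e^r\}\ge1+\kappa .$$
Put $\xi_n=\min\{1,e^{x_n^u}\}\ge w_n^u$. Whenever $\max_vx_n^v\le-r$, the bound (6) yields $\mathbb E[\xi_{n+1}\mid\mathcal F_n]\ge(1+\kappa)\xi_n$.

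Let $\tau_m$ be the first $n\ge m$ with $\max_vx^v_n>-r$. Since $0\le\xi_n\le1$, summing expected increments gives
$$\kappa\,\mathbb E\sum_{m\le n<\tau_m}\xi_n\le1 .$$
On $\{W_n\to t\}$ some $\tau_m$ is infinite. This proves (7).

Now let $\pi_n'(\theta)=\pi_n(\theta)f_\theta(y_{n+1})/f_{\pi_n}(y_{n+1})$. Its marginals are $W_{n+1}$, so
$$\frac{f_t(y_{n+1})}{f_{\pi_n}(y_{n+1})}\ge\pi'_n(t)\ge1-\rho_{n+1}.$$
As in Lemma 1, $\pi_n(u)\ge(1-A\rho_n)w_n^u$. Thus on $\{W_n\to t\}$, for large $n$,
$$w_{n+1}^u\ge\pi_n'(u)\ge(1-A\rho_n)(1-\rho_{n+1})\,e^{\ell_u(y_{n+1})}\,w_n^u .$$
By (7), $\log w_n^u-\sum_{k\le n}\ell_u(y_k)$ is bounded below on this event. Since $w_n^u\to0$, the walk $\sum_{k\le n}\ell_u(y_k)$ tends to $-\infty$ with positive probability.

This is impossible if $\lambda_u>0$, by the strong law. It is impossible if $\lambda_u=0$, because a real random walk with mean-zero steps is recurrent (Chung and Fuchs, 1951). Hence every $\lambda_u$ is negative. ∎

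### Proof of Proposition 2

We use three lemmas. The first brings beliefs close to certainty in some state. The other two move them from there to a local best fit.

**Lemma 2.** *Assume B3 and let $\varepsilon>0$.*

*(a) There is $c>0$ such that, from every prior, $\Pr(\min_t\rho_t(W_n)<\varepsilon\text{ for some }n)\ge c$.*

*(b) If $\rho_t(W_0)<1$, then $\Pr(\rho_t(W_n)<\varepsilon\text{ for some }n)>0$.*

*Proof.* Let $\widetilde\Pr$ be the law under which $y_{n+1}$ has conditional density $f_{\pi_n}$. By (2), $W_n$ is a martingale under this law. In the Euclidean norm,
$$\widetilde{\mathbb E}\bigl[\|W_{n+1}\|^2\mid\mathcal F_n\bigr]-\|W_n\|^2=V(\pi_n),$$
where
$$V(\pi)=\sum_{i,s}\int\Bigl(\frac{\sum_{\theta:\theta_i=s}\pi(\theta)f_\theta}{f_\pi}-\pi(\theta_i=s)\Bigr)^2f_\pi\,d\mu .$$
Each integrand is at most $\sum_\theta f_\theta$, so $V$ is continuous by dominated convergence. It vanishes only at point masses and confounded distributions. By B3 and compactness, there is $c_0>0$ such that $V(\Psi(W))\ge c_0$ whenever $\min_t\rho_t(W)\ge\varepsilon$.

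Let $\tau$ be the first time that $\min_t\rho_t(W_n)<\varepsilon$. Since $\|W\|^2\le d$, we get $\widetilde{\mathbb E}\tau\le d/c_0$. Thus $\widetilde\Pr(\tau\le N)\ge1/2$ for $N=\lceil2d/c_0\rceil$.

On $Y^N$, the law $\widetilde\Pr$ is bounded above by the finite measure $\Lambda$ with density $\prod_{k\le N}\sum_\theta f_\theta(y_k)$. This measure does not depend on the prior and is absolutely continuous with respect to $\Pr$. So there is $c>0$ such that $\Lambda(E)\ge1/2$ implies $\Pr(E)\ge c$. This proves (a).

For (b) we may assume $\varepsilon<1-\rho_t(W_0)$. Since $\rho_t$ is affine, optional stopping gives $\widetilde{\mathbb E}\rho_t(W_\tau)=\rho_t(W_0)<1-\varepsilon$. If $\rho_{t'}(W_\tau)<\varepsilon$ for some $t'\ne t$, then $\rho_t(W_\tau)>1-\varepsilon$. Hence $\widetilde\Pr(\rho_t(W_n)<\varepsilon)>0$ for some $n$. Absolute continuity on $Y^n$ finishes the proof. ∎

A *block* is a measurable set $E\subset Y^m$, for some $m$, that has positive probability and on which $\sum_{k\le m}L(y_k)$ is bounded.

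**Lemma 3.** *Assume B1. Let $S\subset G(t)$ be nonempty, with $\lambda_v>0$ for all $v\in S$. There are $u\in S$ and blocks $E^0,E^1$ such that:*

- *on $E^0$, $\sum_k\ell_v(y_k)\le-2$ for all $v\in S$;*
- *on $E^1$, $\sum_k\ell_u(y_k)\ge2$, and $\sum_k\ell_v(y_k)\le-2$ for all $v\in S\setminus\{u\}$.*

*Proof.* Consider integrable functions $g\ge0$ that vanish outside $\{L\le b\}$ for some $b$. The vectors $(\int\ell_vg\,d\mu)_{v\in S}$ form a convex cone $\mathcal K$.

We have $\int\ell_vf_t\,d\mu\in[-\infty,0)$ and $\int\ell_vf_{\theta_0}\,d\mu>0$. Restricting these two densities to $\{L\le b\}$ for large $b$ gives vectors $a,a'\in\mathcal K$ with
$$a_v<0<a_v'\qquad\text{for all }v\in S.\tag{8}$$

For distinct $v,w\in S$, we claim that the projection of $\mathcal K$ on these two coordinates spans $\mathbb R^2$. Otherwise $\ell_v=c\,\ell_w$ almost everywhere, with $c=a_v/a_w>0$. The function $z\mapsto\int f_te^{z\ell_w}\,d\mu$ then equals one at $z=0$, $1$ and $c$. It is finite and strictly convex on $[0,\max\{1,c\}]$, so $c=1$. This gives $f_v=f_w$, contrary to B1.

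Let $\mathcal H$ be the span of $\mathcal K$. By the claim, for $v\ne w$ the polynomial $a_va'_w-a_wa'_v$ does not vanish identically on $\mathcal H^2$. The pairs in $\mathcal K^2$ satisfying (8) have nonempty interior in $\mathcal H^2$, because the relative interior of a convex set is dense in it. We may therefore choose such a pair with the numbers $-a_v/a'_v$ all distinct.

Take $\beta$ slightly above the smallest of these numbers. Then $a+\beta a'\in\mathcal K$ has one positive coordinate, say $u$, and all its other coordinates are negative.

Normalize the functions $g$ that produce $a$ and $a+\beta a'$ to probability densities. By the law of large numbers, long samples from them satisfy the required inequalities with positive probability, and $L$ is bounded on their supports. Since $f_{\theta_0}>0$, these sets of samples also have positive probability under $\Pr$. ∎

Let $h(W)$ be the probability, from the prior $W$, of converging to some state in $\Theta^*$. By the Markov property, $h(W_n)$ is the conditional probability of this event given $\mathcal F_n$. It is therefore a bounded martingale. Call $t$ *safe* if $\liminf_{W\to t}h(W)>0$.

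**Lemma 4.** *Under B1 and B2, every state is safe.*

*Proof.* We argue by induction in increasing order of $D$. States in $\Theta^*$ are safe by Proposition 1.

Let $t\notin\Theta^*$. By B2, $G(t)$ splits into a nonempty set $I=\{v:\lambda_v>0\}$ and a set $J=\{v:\lambda_v<0\}$. Every state in $I$ is safe by the induction hypothesis.

Fix blocks as in Lemma 3 for each nonempty $S\subset I$. Let $C$ bound $\sum_kL(y_k)$ on all of them. Choose $r$ so large that $\sum_k\eta_r(y_k)\le1$ on all of them and $\mathbb E\eta_r<\min_v|\lambda_v|$. Put $M=r+C$. Then choose $b>0$ and $R>0$ with
$$\kappa:=\min_{v\in I}\mathbb E\min\{\ell_v-\eta_r,b\}>0,\qquad\mathbb E\bigl[(L+b)\mathbf 1_{L>R}\bigr]\le\kappa/4 .$$
Let $Z=\max_{v\in I}x^v$. For $j\ge M$ define
$$F_j=\{W:\ -M-R\le Z\le-M,\ \ x^v\le-j\text{ for all }v\in J\}.$$

*Step 1. For each $j$, beliefs reach $F_j$ with probability at least $1/2$ from all priors close enough to $t$.*

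Let $\tau$ be the first $n$ at which $Z_n\ge-M-R$ or $x_n^v>-j$ for some $v\in J$. For priors near $t$ we have $\tau\ge1$. Before $\tau$, the bound (6) applies to every neighbor. Each $x^v$ with $v\in I$ then dominates a walk with positive drift, so $\tau<\infty$ almost surely.

For $v\in J$,
$$x_\tau^v\le x_0^v+\sup_n\sum_{k\le n}(\ell_v+\eta_r)(y_k),$$
and the supremum is finite almost surely. So for priors near $t$, the probability that $x^v_\tau>-j$ for some $v\in J$ is at most $1/4$.

It remains to bound the chance that $Z$ jumps past $-M$. For $a>0$ set
$$\Gamma(a)=\sum_n\Pr(n<\tau,\ Z_n\ge-M-a),\qquad\varphi(z)=\min\{(z+M+a)^+,\,a+b\}.$$
Suppose $n<\tau$. If $Z_n<-M-a$, then $\varphi(Z_{n+1})\ge0=\varphi(Z_n)$. Otherwise, with $v\in I$ attaining the maximum $Z_n$,
$$\varphi(Z_{n+1})-\varphi(Z_n)\ge\min\{(\ell_v-\eta_r)(y_{n+1}),\,b\}.$$
Since $0\le\varphi\le a+b$, summing expectations gives $\kappa\,\Gamma(a)\le a+b$.

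If $Z_\tau>-M$, then at $n=\tau-1$ we have $L(y_{n+1})>R$ and $Z_n\ge-M-L(y_{n+1})$. As $y_{n+1}$ is independent of $\mathcal F_n$,
$$\Pr(Z_\tau>-M)\le\mathbb E\bigl[\Gamma(L)\mathbf 1_{L>R}\bigr]\le1/4 .$$
Hence $\Pr(W_\tau\in F_j)\ge1/2$.

*Step 2. For some $j$, $\inf_{F_j}h>0$.*

Suppose not. Choose $W^{(j)}\in F_j$ with $h(W^{(j)})\to0$ as $j\to\infty$. Pass to a subsequence along which each $x^v(W^{(j)})$ converges in $[-\infty,-M]$. The set $S$ of neighbors with a finite limit is a nonempty subset of $I$. Take the associated $u$, $E^0$ and $E^1$.

Since $u$ is safe, there are $H\ge M$ and $c>0$ such that $h\ge c$ on
$$U=\{W:\ x^u\ge H,\ \ x^v\le-H\text{ for all }v\in G(t)\setminus\{u\}\}.$$
Choose $a_0$ with $x^u(W^{(j)})\ge-M-a_0$ along the subsequence. Set
$$k_3=\lceil H+M\rceil,\quad k_1=\lceil H+Ck_3\rceil,\quad k_2=\lceil a_0+Ck_1\rceil+1,\quad N=k_1+k_2+k_3 .$$
Consider the event that the signals begin with $k_1$ strings from $E^0$, followed by $k_2+k_3$ strings from $E^1$. Its probability $p>0$ does not depend on $j$. We show that on this event, for large $j$, beliefs started at $W^{(j)}$ enter $U$.

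During one string, each $x^v$ moves by at most $C$. For large $j$ the coordinates outside $S$ start below $-H-CN$, so they stay below $-H$ throughout. If a string starts with all coordinates at most $-M$, then (6) applies during the whole string. Each $x^v$ then changes by $\sum_k\ell_v(y_k)$, up to an error of at most one. There are three phases.

1. Each string from $E^0$ lowers every coordinate in $S$ by at least one. After $k_1$ of them, these coordinates are at most $-M-k_1$, and $x^u\ge-M-a_0-Ck_1$.

2. Each string from $E^1$ that starts with $x^u\le-M$ raises $x^u$ by at least one and lowers the other coordinates in $S$. After at most $k_2$ of them, $x^u>-M$.

3. During the next $k_3$ strings, the coordinates in $S\setminus\{u\}$ are at most $-M-k_1+Ck_3\le-H$. Since (6) does not restrict $x^u$ itself, it still applies to $u$. So $x^u$ rises by at least one per string, and ends above $H$.

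Thus $h(W^{(j)})\ge pc$ for large $j$, a contradiction.

With $j$ as in Step 2, Step 1 and optional stopping give $\liminf_{W\to t}h(W)\ge\frac12\inf_{F_j}h>0$. ∎

*Proof of Proposition 2.* By Lemma 4 and finiteness of $\Theta$, there are $\varepsilon,c'>0$ such that $h(W)\ge c'$ whenever $\min_t\rho_t(W)<\varepsilon$. By Lemma 2(a) and optional stopping, $h\ge cc'$ at every full-support belief.

By Lévy's zero–one law, $h(W_n)$ converges almost surely to the indicator of convergence to a state in $\Theta^*$. This indicator is at least $cc'$, so it equals one. The rates follow from Proposition 1. The last assertion follows from Lemma 2(b) and local attraction. ∎

*Proof of Corollary 1.* Part 1 is immediate. For part 2, take priors near two distinct members of $\Theta^*$ and apply Proposition 1.

For the last claim, place $N+1$ agents at equal distances along the segment joining two such priors. All of them converge almost surely. Whenever the two end agents disagree, some adjacent pair does. So some adjacent pair disagrees with positive probability, and $N$ is arbitrary. ∎

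### Proofs of the Remaining Results

*Proof of Proposition 3.* In both parts, B1 can fail only on a finite union of proper affine subspaces. For the bandit, this is seen by comparing the means of $y$.

For neighbors $u$ and $t$, the difference $D(u)-D(t)$ is real analytic on the convex open set of parameters, where we allow non-injective $p_i$. Its zero set is closed and null unless it vanishes identically. Let $i$ be the coordinate in which the two states differ, and label them so that $u_i$ is not the true value. Make all densities equal except $f_u$ in part 1, and all success probabilities equal except $p_i(u_i)$ in part 2. Then $D(t)=0<D(u)$. This deals with B2.

For B3 in part 1, fix nonempty sets $S_i\subset\Theta_i$ with $k=\sum_i(|S_i|-1)\ge1$. A confounded product belief with these supports has the property that
$$\sum_{\theta_{-i}}f_{(s,\theta_{-i})}(y)\prod_{j\ne i}W^j(\theta_j)\ \text{ is constant over }s\in S_i,\quad\text{for all }i\text{ and }y.\tag{9}$$
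By compactness, the set of models for which (9) holds at some $W\in\prod_i\Delta(S_i)$ is closed.

Let $m=|Y|$, and use the probabilities of $m-1$ signal values as parameters. For each of these values, and each $W$ in the affine hull of $\prod_i\Delta(S_i)$, condition (9) imposes $k$ linear equations on $(f_\theta(y))_\theta$. The equations are independent, because adding $\sum_ia_i(\theta_i)$ to $f_\theta(y)$ shifts the $k$ differences arbitrarily.

The solutions $(W,f)$ thus lie in a smooth manifold of dimension $k+(m-1)(|\Theta|-k)$. For $m\ge3$ this is less than $(m-1)|\Theta|$, so the projection to the parameter space is null. There are finitely many choices of $(S_i)$.

For B3 in part 2, let $\pi$ be in the closure of the range of $\Psi$. The two-sided bound passes to limits, so the support of $\pi$ is a product set. If $y$ is independent of each $\theta_i$, then
$$0=\sum_i\operatorname{Cov}\bigl(y,p_i(\theta_i)\bigr)=\operatorname{Var}\Bigl(\sum_ip_i(\theta_i)\Bigr).$$
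A sum of injective functions is constant on a product set only if that set is a single point. ∎

*Proof of Proposition 4.* Let $\gamma=d^{-5}$, $K=\lceil6\log_2d\rceil$, and
$$m_k(\theta)=\sum_ip_i(\theta_i)^k\in[0,d).$$
Group the states by the values of $\lfloor m_k/\gamma\rfloor$ for $1\le k\le K$. For large $d$ there are at most $d^{6K}\le N_d$ classes. We show that every $t$ in the class of $\theta_0$ belongs to $\Theta^*$.

For $|z|=1$, the generating function of $y$ is $\phi_\theta(z)=\prod_i\bigl(1-p_i(\theta_i)(1-z)\bigr)$. If $|1-z|\le1/2$, then
$$\phi_\theta(z)=\exp\Bigl(-\sum_{k\ge1}\frac{(1-z)^k}{k}\,m_k(\theta)\Bigr).$$
The exponents for $t$ and $\theta_0$ have nonpositive real parts and differ by at most $\gamma+d2^{-K}\le2\gamma$. Hence $|\phi_t-\phi_{\theta_0}|\le2\gamma$ at such $z$.

If $|1-z|>1/2$, each factor satisfies
$$|1-p(1-z)|^2=1-p(1-p)|1-z|^2\le1-\varepsilon/8 .$$
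Both generating functions then have modulus at most $e^{-\varepsilon d/16}$, which is below $\gamma$ for large $d$.

Fourier inversion now gives $|f_t(y)-f_{\theta_0}(y)|\le2\gamma$ for all $y$. Every signal has probability at least $\varepsilon^d$ in every state, so
$$D(t)\le\sum_y(f_{\theta_0}-f_t)\log\frac{f_{\theta_0}}{f_t}\le2\gamma(d+1)d\log\frac1\varepsilon=O(d^{-3}).$$

If $u\in G(t)$, the means of $y$ under $u$ and $\theta_0$ differ by at least $\varepsilon-\gamma\ge\varepsilon/2$. So $\|f_u-f_{\theta_0}\|_1\ge\varepsilon/(2d)$, and Pinsker's inequality gives $D(u)\ge\varepsilon^2/(8d^2)$. For large $d$ this exceeds $D(t)$. Thus $t\in\Theta^*$, and $t$ is locally attracting by Proposition 1.

A state that is learned from every prior must therefore be alone in its class, which proves part 1. The classes with fewer than $|\Theta|/(dN_d)$ members together contain at most $|\Theta|/d$ states, which proves part 2. ∎

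*Proof of Proposition 5.* Comparing means shows that B1 could fail only through $f_{10}=f_{01}$. In that case (5) would give $f_{10}>f_{00}$ everywhere, which is impossible. Taking expected logarithms in (5) gives (4), and hence B2. B3 holds by Proposition 3.

Let $a=\log\frac P{1-P}$ and $b=\log\frac Q{1-Q}$. Their increments are
$$\Delta a=\log\frac{Qf_{11}+(1-Q)f_{10}}{Qf_{01}+(1-Q)f_{00}},\qquad\Delta b=\log\frac{Pf_{11}+(1-P)f_{01}}{Pf_{10}+(1-P)f_{00}}.$$
These are continuous in $(P,Q)\in[0,1]^2$. Also $f_{10}f_{01}\ge f_{11}f_{00}$, since the difference is zero at $y=0,2$ and equals $(p_H-p_L)(q_H-q_L)$ at $y=1$.

Put $\psi_1=a-\alpha b$ and $\psi_2=\alpha a-b$. The last inequality and (5) give
$$\Delta\psi_1\ge\log\frac{f_{10}}{f_{00}}-\alpha\log\frac{f_{01}}{f_{00}}>0\quad\text{when }Q=0,$$
$$\Delta\psi_2\ge\alpha\log\frac{f_{11}}{f_{01}}-\log\frac{f_{11}}{f_{10}}>0\quad\text{when }P=1.$$
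By continuity there is $K_0$ such that, for every signal, $\Delta\psi_1>0$ if $b\le-K_0$, and $\Delta\psi_2>0$ if $a\ge K_0$.

Let $C$ bound $|\Delta\psi_1|$ and $|\Delta\psi_2|$. We claim that for large $K>0$, no signal leads out of the region $\{\psi_1>K,\ \psi_2>K\}$. Take a belief in this region. If $\psi_1>K+C$, then $\psi_1$ is still above $K$ after one step. If $\psi_1\le K+C$, then
$$(1-\alpha^2)b=\alpha\psi_1-\psi_2<\alpha C-(1-\alpha)K .$$
For large $K$ this forces $b\le-K_0$, so $\psi_1$ increases. The argument for $\psi_2$ is the same, using $(1-\alpha^2)a=\psi_1-\alpha\psi_2$.

The region contains all priors close enough to $(1,0)$. Within it, $(1+\alpha)(a-b)=\psi_1+\psi_2>0$, so $P_n>Q_n$ forever. Convergence to $(0,1)$ is impossible, and Corollary 2 gives almost sure convergence to $(1,0)$.

At the stated parameters, the signal distributions in percent are
$$f_{00}=(72,26,2),\quad f_{10}=(16,68,16),\quad f_{01}=(9,82,9),\quad f_{11}=(2,26,72).$$
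With $\alpha=3/4$, condition (5) reduces to $16^4>9^3\cdot72$ and $68^4>82^3\cdot26$. Both hold. The inequalities are strict, so they persist nearby, and $K$ can be chosen uniformly on a small neighborhood. ∎

*Proof of Proposition 6.*

*Without B1.* Take the $2\times2$ bandit with identical arms and truth $(0,1)$. B2 and B3 hold, and $\Theta^*=\{(0,1),(1,0)\}$. If $P_0=Q_0$, then $P_n=Q_n$ for all $n$, so neither state is the limit.

*Without B2.* Let $\Theta=\{0,1,2\}\times\{0,1\}$, with truth $(0,0)$. Signals are Gaussian with unit variance. The means are $0,1,-1$ in states $(0,0),(1,1),(2,1)$, and $10,11,12$ in states $(0,1),(1,0),(2,0)$. Linear independence gives B1 and B3. Since $(1,1)$ and $(2,1)$ are tied, $\Theta^*=\{(0,0)\}$.

Consider the agent's log odds of $\theta_1=0$ and of $\theta_2=0$. When both are at most $-r$, the estimate in the proof of Lemma 1 bounds both increments above by
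$$\log\frac{\max\{f_{01},f_{10},f_{20}\}}{\min\{f_{11},f_{21}\}}+\eta_r .$$
The first term has mean at most $\frac12\mathbb E(|y|+1)^2-50\Pr(y\le0)<0$. As in the proof that (a) implies (b), both log odds tend to $-\infty$ with positive probability from suitable priors. Beliefs then do not converge to $(0,0)$.

*Without B3.* Let $\Theta=\{0,1\}^2$ and $Y=\{0,1\}$, with truth $(0,0)$ and
$$f_\theta(1)=a+b(\theta_1-c_1)(\theta_2-c_2),\qquad(a,b,c_1,c_2)=\bigl(\tfrac12,\tfrac12,\tfrac15,\tfrac1{10}\bigr).$$
The values in states $(0,0),(1,0),(0,1),(1,1)$ are $0.51,0.46,0.41,0.86$. The divergence is strictly increasing along this list, so B1 and B2 hold.

With $\bar f=a+b(P-c_1)(Q-c_2)$, the update is
$$\Delta P=bP(1-P)(Q-c_2)\frac{y-\bar f}{\bar f(1-\bar f)},\qquad\Delta Q=bQ(1-Q)(P-c_1)\frac{y-\bar f}{\bar f(1-\bar f)}.$$
Both signals fix the belief $(c_1,c_2)$. The Jacobians there are
$$J_y=\mathrm{Id}+(2y-1)\begin{pmatrix}0&0.16\\0.09&0\end{pmatrix}.$$
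They have a common eigenbasis, with eigenvalues $1\pm0.12$. The larger of the two expected log multipliers is
$$0.51\log1.12+0.49\log0.88<0 .$$
By the law of large numbers, $\mathbb E\log\|J_{y_N}\cdots J_{y_1}\|<-\zeta$ for some $N$ and some $\zeta>0$.

In a small ball around $(c_1,c_2)$, a run of $N$ signals multiplies the distance to that point by at most $e^{\zeta}\|J_{y_N}\cdots J_{y_1}\|$. The log distance at times $N,2N,\dots$ is thus dominated by a walk with negative drift, as long as beliefs are in the ball at those times. As before, nearby priors converge to $(c_1,c_2)$ with positive probability.

Every nearby binary model has the same form, with nearby values of $(a,b,c_1,c_2)$. B1, B2 and the inequality $\mathbb E\log\|J_{y_N}\cdots J_{y_1}\|<-\zeta$ are open conditions, so the failure occurs on an open set. ∎
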